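# Dimensionality Reduction on the Simplex by Winding Around a Circle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kyng, Phillips and Venkatasubramanian showed that $n$ distributions from an inner region of the simplex can be mapped at random to distributions on $O(\varepsilon^{-2}\log n)$ outcomes, with $\varepsilon$-distortion in Hellinger distance. We give a short, self-contained proof. It rests on a closed curve $w$ of three-outcome distributions along which the Hellinger distance is exactly $|\sin(\alpha-\beta)|$. Feeding random signed sums into $w$ always produces a distribution, and one Chernoff bound controls the distances. The inner region is embedded without rescaling. The same argument covers the whole simplex if distances are rescaled by $\sqrt{\varepsilon/8}$.

## 1 Introduction

Word counts, image histograms and many other kinds of data are probability distributions on a large set of outcomes. One would like to replace them by distributions on a small set while keeping their pairwise distances. For the Hellinger distance, taking square roots turns distributions into nonnegative unit vectors under the Euclidean distance. A random projection nearly preserves the distances between such vectors, but its output is in general neither nonnegative nor of unit length.

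This paper describes a map for which both constraints hold automatically, and uses it to give a simpler proof of the main theorem of Kyng, Phillips and Venkatasubramanian [8, Theorem 3.1].

### 1.1 Background

The Johnson–Lindenstrauss lemma [7] reduces dimension in Euclidean space, and Achlioptas [2] proved it for random sign matrices. It gives low-dimensional Euclidean embeddings of the Hellinger distance [4].

We know of two earlier arguments whose target is a simplex. Kyng et al. [8] design a special distribution of projections that keeps the inner region nonnegative. They bound its moments by optimizing a trigonometric polynomial, and then renormalize the projected points. Abdullah, Kumar, McGregor, Vassilvitskii and Venkatasubramanian [1] give the simplest earlier argument we know, which covers the whole simplex and other divergences as well. They invoke the Johnson–Lindenstrauss lemma, remap the output to the hyperplane of the simplex, and shrink it into a small interior ball. They then show that the divergence is approximately Euclidean in that ball. Distances are preserved up to the shrinking factor.

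Taking sines and cosines of random projections is a known idea. It underlies the random Fourier features of Rahimi and Recht [9] and the embedding of small distances by Bartal, Recht and Schulman [3]. Its relative error is studied in [5, 6]. In particular, the corrected version of Chen and Phillips [5] uses Taylor bounds and Bernstein's inequality for Gaussian projections, and our estimate is the analogue for random signs. Our contribution is to place the circle inside the positive orthant, so that this one estimate proves the simplex theorem.

### 1.2 Overview and Paper Outline

Both earlier arguments prove or quote a Euclidean embedding, then move its output into the simplex, and then bound the further distortion caused by that move. Here the distance between two output distributions is given by an exact formula, (3.2). We need no special projections, change of basis, centering, renormalization or local approximation of the Hellinger distance. The only probabilistic tools are two classical inequalities, of the kind already needed for the Johnson–Lindenstrauss lemma. We prove both, so the argument depends on no cited result.

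Section 2 fixes notation. Section 3 constructs the map and proves the theorem. Section 4 and Appendix A prove the two inequalities.

## 2 Definitions

Write $\Delta^{d-1}=\{p\in\mathbb{R}^d : p_i\ge 0,\ \sum_i p_i=1\}$. The map $h(p)=(\sqrt{p_1},\dots,\sqrt{p_d})$ is a bijection from $\Delta^{d-1}$ onto the nonnegative unit vectors. The *Hellinger distance* is
$$d_H(p,q)=\|h(p)-h(q)\|,$$
where the norm is Euclidean. It is at most $\sqrt2$, and appending zero coordinates does not change it.

**Inner region.** Let $\theta_{\mathtt{IR}}=\arccos\sqrt{(d-1)/d}=\arcsin(1/\sqrt d)$. As in [8], the *inner region* $\mathbb{I}(\Delta^{d-1})$ consists of those $p$ for which $h(p)$ makes an angle of at most $\theta_{\mathtt{IR}}$ with $(1,\dots,1)$. Two such unit vectors make an angle of at most $2\theta_{\mathtt{IR}}\le\pi$ with each other, so
$$d_H(p,q)\le 2\sin\theta_{\mathtt{IR}}=2/\sqrt d\qquad\text{for all }p,q\in\mathbb{I}(\Delta^{d-1}).\tag{2.1}$$

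**Distortion.** A map $g$ between simplices has *$\varepsilon$-distortion on $P$ with scale $c>0$* if, for all $p,q\in P$,
$$(1-\varepsilon)\,d_H(g(p),g(q))\le c\cdot d_H(p,q)\le(1+\varepsilon)\,d_H(g(p),g(q)).\tag{2.2}$$
This is the definition in [8], where any scale is allowed.

## 3 Main Results

The following is the theorem of [8], with an explicit dimension and with the scale fixed at $1$.

**Theorem 3.1.** *Let $n\ge2$, $0<\varepsilon<2$ and $0<\delta<1$. Put*
$$m=\left\lceil\frac{64}{\min(\varepsilon,1)^2}\ln\frac{n^2}{\delta}\right\rceil=O\!\left(\frac1{\varepsilon^2}\ln\frac n\delta\right),$$
*and let $k\ge 3m$ be an integer. There is a finite set $\mathcal G$ of maps $\Delta^{d-1}\to\Delta^{k-1}$ with the following property. For every $n$-point set $P\subset\mathbb{I}(\Delta^{d-1})$, a uniformly random $g\in\mathcal G$ has $\varepsilon$-distortion on $P$, with scale $1$, with probability at least $1-\delta$.*

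### 3.1 Overview of Proof

We project $h(p)$ onto $m$ random sign vectors, turn each of the $m$ numbers into a distribution on three outcomes, and mix these distributions with equal weights on disjoint supports. The middle step uses the following curve.

**Lemma 3.1.** *There is a map $w:\mathbb{R}\to\Delta^2$ with $d_H(w(\alpha),w(\beta))=|\sin(\alpha-\beta)|$ for all $\alpha,\beta\in\mathbb R$.*

*Proof.* Take orthonormal $\mathbf a,\mathbf b\in\mathbb{R}^3$ orthogonal to $\mathbf 1=(1,1,1)$, and let $\mathbf v(\alpha)=\mathbf a\cos2\alpha+\mathbf b\sin2\alpha$. The vector $\frac12(\mathbf 1+\mathbf v(\alpha))$ has squared length $(3+1)/4=1$. It is nonnegative, because every coordinate of the unit vector $\mathbf v(\alpha)$ is at least $-1$. It therefore equals $h(w(\alpha))$ for some $w(\alpha)\in\Delta^2$, and
$$d_H(w(\alpha),w(\beta))=\tfrac12\|\mathbf v(\alpha)-\mathbf v(\beta)\|=|\sin(\alpha-\beta)|.\qquad\square$$

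### 3.2 Maps that preserve the simplex

Fix $0<c\le1$ and an integer $m\geq 1$. For independent uniform $\mathbf r_1,\dots,\mathbf r_m\in\{-1,+1\}^d$, define
$$g(p)=\frac1m\Big(w\big(c\,\mathbf r_1\cdot h(p)\big),\ \dots,\ w\big(c\,\mathbf r_m\cdot h(p)\big)\Big).\tag{3.1}$$
Each of the $m$ blocks is nonnegative with mass $1/m$, so $g$ maps all of $\Delta^{d-1}$ into $\Delta^{3m-1}$. Squared Hellinger distances add over the blocks, so Lemma 3.1 gives
$$d_H(g(p),g(q))^2=\frac1m\sum_{i=1}^m\sin^2\!\big(c\,\mathbf r_i\cdot(h(p)-h(q))\big).\tag{3.2}$$

**Theorem 3.2.** *Let $0<\varepsilon\le1$, $0<\delta<1$ and $m\ge64\varepsilon^{-2}\ln(n^2/\delta)$. Let $P\subset\Delta^{d-1}$ be a set of $n$ points with $c\cdot d_H(p,q)\le\sqrt\varepsilon/2$ for all $p,q\in P$. Then $g$ has $\varepsilon$-distortion on $P$, with scale $c$, with probability at least $1-\delta$.*

*In particular, $c=\sqrt{\varepsilon/8}$ works for every $n$-point subset of the simplex.*

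The proof uses forms of the inequalities of Bernstein (proved in Appendix A) and Khintchine (proved in Section 4).

**Lemma 3.2.** *Let $Z_1,\dots,Z_m\ge0$ be i.i.d. with mean $\mu$, and suppose $\mathrm E[Z_1^j]\le2^{j-1}j!$ for all integers $j\ge2$. Then for $0<\varepsilon\le1$, their average $R$ satisfies*
$$\Pr\big[|R-\mu|>\varepsilon/2\big]\le2e^{-m\varepsilon^2/64}.$$

**Lemma 3.3.** *Let $X=\mathbf r\cdot\mathbf u$, where $\mathbf u\in\mathbb{R}^d$ is a unit vector and $\mathbf r$ is uniform in $\{-1,+1\}^d$. Then $\mathrm E[X^2]=1$, and for all integers $j\ge2$,*
$$\mathrm E[X^{2j}]\le1\cdot3\cdots(2j-1)\le2^{j-1}j!.$$

*Proof of Theorem 3.2.* Fix distinct $p,q\in P$. Write $c\,(h(p)-h(q))=s\mathbf u$, where $\mathbf u$ is a unit vector and $s=c\cdot d_H(p,q)$. By hypothesis, $s^2\le\varepsilon/4$. Put
$$X_i=\mathbf r_i\cdot\mathbf u,\qquad Z_i=\sin^2(sX_i)/s^2 .$$
By (3.2), the average of the $Z_i$ is $R=d_H(g(p),g(q))^2/s^2$.

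For every real $x$ we have $x^2-x^4/3\le\sin^2x\le x^2$, by the Taylor bounds for $\cos2x=1-2\sin^2x$. Hence
$$X_i^2-s^2X_i^4/3\le Z_i\le X_i^2.$$
By Lemma 3.3, the mean $\mu=\mathrm E[Z_i]$ satisfies $1-\varepsilon/4\le1-s^2\le\mu\le1$, and $\mathrm E[Z_i^j]\le\mathrm E[X_i^{2j}]\le2^{j-1}j!$ for $j\ge2$.

Apply Lemma 3.2 to each of the $\binom n2$ pairs. Except with probability at most $n^2e^{-m\varepsilon^2/64}\le\delta$, every pair has
$$1-3\varepsilon/4\le R\le1+\varepsilon/2.$$
The upper bound gives $(1-\varepsilon)^2R\le1$. The lower bound gives $(1+\varepsilon)^2R\ge1$, because on $[0,1]$ the convex function $(1+\varepsilon)^{-2}$ lies below its chord $1-3\varepsilon/4$. Taking square roots and multiplying by $s$ yields (2.2). $\square$

### 3.3 Putting It All Together

Whenever there is any dimension to remove, the inner region is small enough for Theorem 3.2 to apply with $c=1$.

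*Proof of Theorem 3.1.* Condition (2.2) weakens as $\varepsilon$ grows, so we may assume $\varepsilon\le1$. If $d\le k$, let $\mathcal G$ consist of the isometry that appends $k-d$ zeros.

Otherwise $d>k\geq 3m\ge16/\varepsilon$, and (2.1) gives $d_H(p,q)\le\sqrt\varepsilon/2$ for all $p,q\in P$. Let $\mathcal G$ consist of the maps (3.1) with $c=1$, followed by $k-3m$ zeros. Different choices of signs give different maps, as one sees at the vertices of $\Delta^{d-1}$ from $w(1)\ne w(-1)$. A uniform $g\in\mathcal G$ therefore has uniform signs, and Theorem 3.2 applies. $\square$

The map is chosen without seeing $P$, and it uses at most $kd/3$ random bits.

**Remark.** Avoiding renormalization also bypasses a gap in [8]. Lemma 3.1 of that paper asserts that normalizing an $(\varepsilon/4)$-distortion Euclidean embedding of a set of unit vectors and the origin gives $\varepsilon$-distortion. This needs an extra hypothesis. Take two unit vectors at distance $\eta\in(0,\varepsilon/4]$, send them to $\mathbf e_1$ and $(1+\eta)\mathbf e_1$, and fix the origin. This map has $(\varepsilon/4)$-distortion, but normalizing merges the two points. The proof above shows that the theorem of [8] is unaffected.

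## 4 Moment Bounds

*Proof of Lemma 3.3.* The signs are independent with mean zero, so $\mathrm E[X^2]=\sum_iu_i^2=1$. For the higher moments, compare the power series in $t$ of
$$\mathrm E[e^{tX}]=\prod_{i=1}^d\cosh(tu_i)\qquad\text{and}\qquad e^{t^2/2}=\prod_{i=1}^de^{t^2u_i^2/2}.$$
All factors have nonnegative coefficients. Since $(2\ell)!\ge2^\ell\ell!$, each coefficient of $\cosh(tu_i)$ is at most the corresponding coefficient of $e^{t^2u_i^2/2}$. The same then holds for the products, and the coefficient of $t^{2j}$ gives
$$\mathrm E[X^{2j}]\le\frac{(2j)!}{2^jj!}=3\cdot5\cdots(2j-1)\le4\cdot6\cdots(2j)=2^{j-1}j!.\qquad\square$$

## References

[1] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, and S. Venkatasubramanian. Sketching, embedding and dimensionality reduction in information theoretic spaces. In *Proc. AISTATS*, PMLR 51:948–956, 2016. See Section 6 of arXiv:1503.05225.

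[2] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 66(4):671–687, 2003.

[3] Y. Bartal, B. Recht, and L. J. Schulman. Dimensionality reduction: beyond the Johnson–Lindenstrauss bound. In *Proc. SODA*, 2011.

[4] A. Bhattacharya, P. Kar, and M. Pal. On low distortion embeddings of statistical distance measures into low dimensional spaces. In *Proc. DEXA*, LNCS 5690, pages 164–172, 2009.

[5] D. Chen and J. M. Phillips. Relative error embeddings of the Gaussian kernel distance. In *Proc. ALT*, 2017. Corrected version: arXiv:1602.05350, 2026.

[6] K. Cheng, S. H.-C. Jiang, L. Wei, and Z. Wei. On the relative error of random Fourier features for preserving kernel distance. arXiv:2210.00244, 2022.

[7] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.

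[8] R. J. Kyng, J. M. Phillips, and S. Venkatasubramanian. Dimensionality reduction on the simplex. Manuscript, www-old.cs.utah.edu/~jeffp/papers/simplex-JL.pdf.

[9] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Proc. NIPS*, 2007.

## A Tail bounds from moments

*Proof of Lemma 3.2.* For $|\lambda|\le1/4$, the moment bounds allow us to expand the exponential term by term:
$$\mathrm E[e^{\lambda Z_1}]\le1+\lambda\mu+\sum_{j\ge2}2^{j-1}|\lambda|^j=1+\lambda\mu+\frac{2\lambda^2}{1-2|\lambda|}\le e^{\lambda\mu+4\lambda^2}.$$
By independence, $\mathrm E[e^{\lambda m(R-\mu)}]\le e^{4m\lambda^2}$. Apply Markov's inequality with $\lambda=\varepsilon/16$ and with $\lambda=-\varepsilon/16$. Each of the events $R-\mu>\varepsilon/2$ and $R-\mu<-\varepsilon/2$ then has probability at most
$$\exp\!\big(4m\lambda^2-m|\lambda|\varepsilon/2\big)=e^{-m\varepsilon^2/64}.\qquad\square$$
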